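\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand\R{\mathbb R}
\newcommand\Rp{\mathbb R_{\ge}}
\newcommand\E{\mathbb E}
\newcommand\Q{\mathcal Q}
\newcommand\B{\mathcal B}
\newcommand\K{\mathcal K}
\newcommand\cS{\mathcal S}
\newcommand\eps{\varepsilon}
\newcommand\ip[2]{\langle #1,#2\rangle}
\newcommand\tr{\mathrm{tr}}

\title{\bf Exponential lower bounds for outer and inner approximation
algorithms in linear multiobjective optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Benson's outer approximation algorithm and its dual, the inner approximation
algorithm, maintain the vertices and facets of a polytope which changes by
one cut, or one point, at a time. With suitable oracles their iteration count
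is linear in the size of the solution. We show that the intermediate
polytopes can be forced to be exponentially large. First, for every
$\delta>0$ there is a $c$ such that for $p\ge c$ and $n\ge p^c$ some simple
$p$-dimensional polytope with at most $n$ facets and at most $n^c$ vertices
produces $n^{(1/2-\delta)p}$ intermediate vertices under \emph{every}
insertion order. The constant $1/2$ is optimal. The previous bound for all
orders, due to Bremner, had an exponent of order $\sqrt p$ and used
degenerate polytopes. The construction yields bounded multiobjective problems
which are hard for both algorithms, and answers a question of Joswig on
placing triangulations. Second, we prove lower bounds which hold for
\emph{every oracle}. Any sequence of cuts and point insertions between a
simplex and a randomly rotated smaller simplex passes through a polytope with
$\exp(p^{1/2-\delta})$ vertices and facets. On certain bounded multiobjective
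problems with solution size $N$, both algorithms, started in the usual way,
perform $N^{\Omega(\log N)}$ work whatever oracle they use.
\end{abstract}

\section{Introduction}\label{sec:intro}

We write $[n]$ for $\{1,\dots,n\}$, and $\Rp^p$ for the non-negative orthant
of $\R^p$. The inner product is $\ip xy$, the Euclidean norm is $\|x\|$, and
$\|x\|_1=\sum_i|x_i|$. The \emph{support} of a vector is the set of positions
where it is not zero. Logarithms are natural unless a base is shown.

Background on polytopes can be found in \cite{ziegler}, and on the double
description method in \cite{fukuda-prodon}. For multiobjective problems and
oracles we use the terminology of Csirmaz \cite{csirmaz}.

\subsection{The MOLP problem}

A multiobjective linear optimization problem (MOLP) is given by a polyhedron
$\mathcal A=\{x: Ax=b,\ x\ge0\}$ and a matrix $P$ whose $p$ rows are the
objectives to be minimized. Put $\Q=P\mathcal A$ and $\Q^+=\Q+\Rp^p$. The
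\emph{solution} is the list of vertices and facets of $\Q^+$. The problem is
\emph{bounded} if every objective has a minimum on $\mathcal A$, and then the
vector of these minima is the \emph{utopia point}.

\subsection{Polytopes and their size}

Unbounded polytopes are handled by homogeneous coordinates, as in
\cite{projective,csirmaz}. The point $y\in\R^p$ is identified with the ray
through $(1,y)$, and a $p$-dimensional polytope with a pointed, full
dimensional polyhedral cone in $\R^{p+1}$. Its vertices are the extreme rays
of the cone. A vertex is \emph{finite} if its first coordinate is positive,
and \emph{ideal} if that coordinate is zero. In this sense $v+\Rp^p$ is a
simplex with one finite and $p$ ideal vertices.

The \emph{size} of a polytope is the number of its vertices plus the number
of its facets. A polytope and its polar have the same size, and no face has
larger size than the polytope itself.

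\subsection{Approximation algorithms and the blow-up}

Benson's algorithm \cite{benson} starts from a simplex $v+\Rp^p$ containing
$\Q^+$, where $v$ is usually the utopia point, and cuts it down to $\Q^+$ one
halfspace at a time. The inner algorithm \cite{csirmaz} starts from $v+\Rp^p$
with $v\in\Q$ and adds one point at a time; the dual algorithm of
\cite{l-dual} is of the same kind. All of them store the vertices and facets
of the current approximation.

Csirmaz \cite{csirmaz} describes these methods as two skeletal algorithms
whose cuts or points are supplied by an oracle. A \emph{strong} oracle
supplies only facets, respectively vertices, of the target. With such an
oracle a solution of size $N$ is found in at most $N$ calls. What remains
uncontrolled is the size of the intermediate approximations. It depends on
the order of the queries and on the oracle, and \cite{csirmaz} offers
heuristics for the order while noting the lack of a theory. The general upper
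bound is $O(n^{\lfloor p/2\rfloor})$ after $n$ iterations, by the Upper Bound
Theorem \cite{mcmullen}. This gives polynomial running time when $p$ is fixed
\cite{boekler}.

Lower bounds come from the study of convex hull algorithms. Dyer \cite{dyer}
showed that a bad insertion order can cause an exponential blow-up. Avis,
Bremner and Seidel \cite{abs} defeated the common ordering rules by
``dwarfed'' polytopes, where one facet cuts off almost all vertices of a cube
or of a product of polygons. Such a polytope is easy if the dwarfing facet
comes first. The best bound we know of which holds for \emph{all} orders is
Bremner's $N^{\Omega(\sqrt p)}$ \cite{bremner}. His products of sums of
polygons have size exponential in $\sqrt p$, so this bound is only
quasi-polynomial in $N$. They are neither simple nor simplicial, and Joswig
\cite[Section 3.2]{joswig} asked whether there are simplicial polytopes all
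of whose placing triangulations are large. In all these results the algorithm
inserts only the given facets or vertices.

\subsection{Our contribution}

Section \ref{sec:strong} shows that no choice of order helps. For simple
polytopes with at most $n$ facets and polynomially many vertices the best
order can need $n^{(1/2-\delta)p}$ intermediate vertices, which is the upper
bound apart from $\delta$ (Corollary \ref{cor:sharp}). In terms of the
solution size this is $N^{\Omega(p)}$ for fixed $p$, and $2^{N^{\Omega(1)}}$
when $p$ grows. The initial simplex is arbitrary. The construction uses the
products of polygons of \cite{abs}, but arranges many overlapping copies so
that every side of every polygon is the dwarfing facet of another copy.
Theorem \ref{thm:molp} transfers the result to bounded MOLP problems.

Section \ref{sec:any} allows the oracle to return any valid cut, or any point
of the target. This freedom matters: it makes the polytopes of Section
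\ref{sec:strong} easy. Theorem \ref{thm:path} gives an obstruction of a
different nature. Two nested simplices cannot always be joined, even by a
continuous motion, through small polytopes lying between them. Hence both
skeletal algorithms can take exponential time with every oracle when the
initial polytope and the target are simplices, and so can the inner algorithm
on an unbounded MOLP problem. For bounded problems and arbitrary oracles
Theorem \ref{thm:bounded} gives a superpolynomial bound. None of the results
uses a complexity assumption.

\section{Runs}\label{sec:runs}

The lower bounds depend only on the sequence of approximations.

\begin{definition}\rm
An \emph{outer run} to the polytope $\B$ is a sequence
$\cS_0\supset\cS_1\supset\dots\supset\cS_T=\B$, where $\cS_0$ is a simplex
and each $\cS_{t+1}$ is the intersection of $\cS_t$ and a halfspace, called a
\emph{cut}. A step is \emph{auxiliary} if its cut does not correspond to a
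facet of $\B$.\qed
\end{definition}

\begin{definition}\rm
An \emph{inner run} to $\B$ is a sequence
$\cS_0\subset\cS_1\subset\dots\subset\cS_T=\B$, where $\cS_0$ is a full
dimensional simplex and each $\cS_{t+1}$ is the convex hull of $\cS_t$ and a
point. A step is \emph{auxiliary} if its point is not a vertex of $\B$.\qed
\end{definition}

Polarity exchanges the two kinds of runs, and linear changes of coordinates
in $\R^{p+1}$ preserve them. Every execution of the algorithms above produces
a run, and with a strong oracle the run has no auxiliary steps. The running
time is at least the number of different vertices and facets occurring in the
run.

\section{Strong oracles}\label{sec:strong}

Throughout this section $k\ge2$, $p\ge10k$ and $n\ge p^{5k^2}$ are integers,
and
$$
   \mu=n^{1-1/k}\,p^{-2k^2}\ge p^2 .
$$

\subsection{The construction}

Let $r=\lfloor(p-6k+1)/2\rfloor$ and $q=\lfloor(n/3)^{1/k}\rfloor$. Then
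$r\ge p/2-3k\ge 2k$ and $2r<p\le5r$. Let $G$ be the set of real polynomials
$g$ of degree less than $k$ with $g(1),\dots,g(r)\in[q]$. As in a
Reed--Solomon code, any $k$ of these values determine $g$. Thus
$|G|\le q^k\le n/3$. On the other hand, $G$ contains all polynomials whose
$k$ coefficients are positive integers not exceeding $q/r^k$. Since
$\lfloor q/r^k\rfloor\ge n^{1/k}/(4r^k)\ge n^{1/k}/p^k$, we have
$|G|\ge n/p^{k^2}$. As $rq\le pn^{1/k}/2$, it follows that
$$
   m:=\big\lfloor |G|/(rq)\big\rfloor\ge\mu p^{k^2-1}\ge100\mu .
$$
Give the members of $G$ distinct \emph{labels}
$(i,b,j)\in[r]\times[q]\times[m+1]$ so that every triple with $j\le m$ is
used.

Consider the $3k$-dimensional space of triples $u=(\rho,f,h)$, where
$\rho\in\R$, and $f$, $h$ are polynomials of degree at most $k-1$ and $2k-2$,
respectively. Let $\K$ be the set of those $u$ for which each of the vectors
$(\rho,f(i),h(i))$, $i\in[r]$, lies in the cone generated by
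$\{(1,b,b^2):b\in[q]\}$. The cone $\K$ is defined by $rq$ inequalities with
integer coefficients, and $\rho>0$ for all non-zero $u\in\K$. It contains
$u_g=(1,g,g^2)$ for every $g\in G$. For $i\in[r]$, $b\in[q]$ and $g\in G$
define the linear functions
$$
   F_{i,b}(u)=h(i)-2bf(i)+b^2\rho,\qquad
   C_g(u)=3\sum_{i=1}^kF_{i,g(i)}(u)-\rho .
$$
Note that $F_{i,b}(u_g)=(g(i)-b)^2$ and $C_g(u_g)=-1$.

\begin{proposition}\label{prop:code}
Let $u=(\rho,f,h)\in\K$ be non-zero.

{\rm a)} $F_{i,b}(u)\ge0$, and $C_g(u)+C_{g'}(u)\ge\rho>0$ whenever
$g\ne g'$.

{\rm b)} If for $2k-1$ different indices $i$ there is a $b$ with
$F_{i,b}(u)=0$, then $C_g(u)<0$ for some $g\in G$.
\end{proposition}
\begin{proof}
We may assume $\rho=1$. For fixed $i$ the value $F_{i,b}(u)$ is a weighted
average of $(a-b)^2$ over $a\in[q]$, with weights not depending on $b$. Hence
$F_{i,b}(u)\ge0$, and $F_{i,b}(u)+F_{i,b'}(u)\ge1$ for $b\ne b'$. As $g$ and
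$g'$ differ at some $i\le k$, claim a) follows.

If $F_{i,b}(u)=0$ then $(f(i),h(i))=(b,b^2)$. So in case b) the polynomial
$h-f^2$ has $2k-1$ roots, and $h=f^2$. Now each point $(f(i),h(i))$,
$i\in[r]$, lies both on the parabola and in the inscribed polygon with
vertices $(b,b^2)$, so it is one of these vertices. Thus $f\in G$, $u=u_f$,
and $C_f(u)=-1$.
\end{proof}

The variables of our polytope are two triples $u,u'$ with $\rho+\rho'=1$, and
a vector $w\in\R^{p-6k+1}$. After eliminating $\rho'$ there are $p$ of them.
Denote the first $2r$ coordinates of $w$ by
$\xi_1,\zeta_1,\dots,\xi_r,\zeta_r$; at most one coordinate is left over. For
a parameter $\eps\ge0$ put
$$
   \psi_{i,j}(w)=\zeta_i-2j\xi_i+\eps j^2 .
$$
The system consists of
\begin{gather}
   u\in\K,\quad u'\in\K, \label{eq:base}\\
   w\ge0,\quad \eps pm^2-\textstyle\sum_l w_l\ge0, \label{eq:fiber}
\end{gather}
and, for each $g\in G$ with label $(i,b,j)$, of the two \emph{main}
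inequalities
\begin{align}
   F_{i,b}(u)+C_g(u')+\psi_{i,j}(w)&\ge0, \tag{$L_g$}\\
   F_{i,b}(u')+C_g(u)+\psi_{i,j}(w)&\ge0. \tag{$R_g$}
\end{align}
There are at most $2|G|+2rq+p<n$ inequalities. The parameter $\eps$ occurs
only in their constant terms. The system with $\eps=0$ has integer data, and
we call it the \emph{limit system}. Let the integer $D$ bound the absolute
values of all minors of its matrix, including the column of constants. Put
$$
   \eps=1/(4p^2m^2D),\qquad \eta=\eps/(3D).
$$
Number the inequalities from $1$, write each in the form ``${\cdots}\ge0$'',
and add $\eta^\nu$ to the left side of the $\nu$-th one. From now on the
inequalities are understood in this perturbed form, unless the limit system
is mentioned. Their solution set $\B_0$ is bounded, since already
(\ref{eq:base}) and (\ref{eq:fiber}) have no recession direction. Taking $D$
from Hadamard's inequality, all data have bit size polynomial in $n$.

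\begin{proposition}\label{prop:few}
{\rm a)} At every point of $\R^p$ at most $p$ of the inequalities hold with
equality.

{\rm b)} $\B_0$ has at most $n^{14k-3}$ vertices.
\end{proposition}
\begin{proof}
a) By Cramer's rule any $p+1$ normal vectors satisfy a non-trivial linear
relation with integer coefficients $|\lambda_\nu|\le D$. If the corresponding
hyperplanes had a common point, the constant terms would satisfy the same
relation, and $\sum\lambda_\nu\eta^\nu$ would be an integer multiple of
$\eps$. But this sum has absolute value less than $\eps$, and it is not zero,
as its first non-zero term dominates the rest.

b) The $p$ inequalities which are tight at a vertex form a basis, that is,
their normals are independent. We claim that this basis is feasible in the
limit system too. At a basic solution the slack of another inequality is a
quotient of two determinants. The denominator does not depend on the constant
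terms, and in the limit system the numerator is an integer. The constant
terms of the two systems differ by at most $2\eps pm^2=1/(2pD)$, so the
numerators differ by less than $1$. Thus a negative slack in the limit system
would remain negative.

It remains to count feasible bases of the limit system. Its solutions have
$w=0$. If $u$ and $u'$ are both non-zero, then by Proposition
\ref{prop:code}\,a) at most one $L_g$ and at most one $R_g$ is tight. If
$u'=0$, then the inequalities $R_g$ say that $C_g(u)\ge0$ for all $g$, and at
most one of them is tight. Moreover, by Proposition \ref{prop:code}\,b) the
labels of the tight inequalities $L_g$ contain at most $2k-2$ different
indices $i$. The case $u=0$ is symmetric.

In all cases the tight inequalities outside (\ref{eq:fiber}) involve at most
$(6k-1)+2(2k-1)=10k-3$ variables, so a feasible basis contains at most
$10k-3$ of them. Consequently it omits at most $4k-1$ of the $p-6k+2$
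inequalities in (\ref{eq:fiber}). The basis is determined by its symmetric
difference with the set (\ref{eq:fiber}), which has at most $14k-4$ elements.
\end{proof}

\subsection{Test points}

For $g\in G$ and $z\in[m-1]^r$ let $I(g,z)$ be the set of the $2r$
inequalities of type $L$ with labels $(i,g(i),z_i)$ and $(i,g(i),z_i+1)$,
$i\in[r]$. Define the \emph{test point} $x(g,z)=(u_g,0,w)$ by requiring that
these inequalities are tight, and that the leftover coordinate of $w$, if
any, is zero.

\begin{proposition}\label{prop:test}
{\rm a)} The point $x(g,z)$ violates $R_g$ and no other inequality. Only the
inequalities in $I(g,z)$ are tight at it.

{\rm b)} If $g\ne g'$, then the midpoint of $x(g,z)$ and $x(g',z')$ lies in
$\B_0$, and is not a vertex.
\end{proposition}
\begin{proof}
Fix $i$, and let $\alpha,\beta\in(0,\eta]$ be the perturbations of the two
inequalities of $I(g,z)$ with this index. They are tight when
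$\psi_{i,z_i}=-\alpha$ and $\psi_{i,z_i+1}=-\beta$. As $\psi_{i,j}$ is
quadratic in $j$ with leading coefficient $\eps$, this means
$$
   \psi_{i,j}=\eps(j-z_i)(j-z_i-1)-\alpha(z_i+1-j)-\beta(j-z_i).
$$
Since $\alpha,\beta<\eps$, this is positive for every integer
$j\notin\{z_i,z_i+1\}$. For $j\in[m+1]$ its absolute value is at most
$2\eps m^2$, so $|\psi_{i,j}|+\eta<1/2$. Comparing coefficients gives
$$
   2\xi_i=\eps(2z_i+1)+\beta-\alpha,\qquad
   \zeta_i=\eps z_i(z_i+1)-\alpha(z_i+1)+\beta z_i ,
$$
hence $0<\xi_i,\zeta_i\le\eps m^2$. Thus (\ref{eq:base}) and (\ref{eq:fiber})
hold before the perturbation, and hold strictly after it.

The inequality of type $L$ with label $(i,b,j)$ has left side
$(g(i)-b)^2+\psi_{i,j}+\eta^\nu$, which is positive unless the inequality is
in $I(g,z)$. The left side of $R_{g'}$ differs from $C_{g'}(u_g)$ by less
than $1/2$. The latter is $-1$ for $g'=g$, and at least $2$ otherwise by
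Proposition \ref{prop:code}\,a). This proves a).

The same values show that $R_g$ and $R_{g'}$ hold strictly at the midpoint in
b). All other inequalities hold at both endpoints. So the midpoint is in
$\B_0$, and at most $2r<p$ inequalities are tight there.
\end{proof}

Exchanging the roles of $u$ and $u'$ gives a second family of test points,
each violating a single $L_g$. It follows that $\B_0$ is not empty, so by
Proposition \ref{prop:few}\,a) it is a simple $p$-dimensional polytope, and
that the main inequalities define distinct facets of it.

Finally, cut off one vertex of $\B_0$ by a halfspace $H_0$ whose interior
contains all other vertices, and all midpoints of Proposition
\ref{prop:test}\,b) for both families. It suffices to require that the slacks
of the $p$ facets through this vertex have sum at least a small positive
number, which can be chosen of polynomial bit size. Put $\B=\B_0\cap H_0$.

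\subsection{The lower bound}

\begin{theorem}\label{thm:order}
The polytope $\B$ is simple, has at most $n$ facets, one of which is a
simplex, and has size at most $n^{14k}$. Every outer run to $\B$ with at most
$\mu$ auxiliary steps contains a polytope with at least $\mu^{p/2-3k}$
vertices.
\end{theorem}
\begin{proof}
Cutting off a vertex of a simple polytope keeps it simple, adds a simplex
facet, and increases the number of vertices by $p-1$. This gives the first
sentence.

Fix a run. Call a halfspace \emph{foreign} if it is $H_0$, a facet of
$\cS_0$, or the cut of an auxiliary step. There are at most
$\ell=\lfloor\mu\rfloor+p+2\le2\mu$ foreign halfspaces, and all of them
contain $\B$. Call a main inequality \emph{missing} at time $t$ if it is
neither a facet of $\cS_0$ nor one of the first $t$ cuts. Initially at least
$|G|-p-1>\ell$ inequalities of each type are missing. At the end none is
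missing, and each step removes at most one. Hence there is a time $t$ when at
most $\ell$ inequalities of one type, say $L$, and more than $\ell$
inequalities of the other type are missing.

By Proposition \ref{prop:test}\,b) a halfspace containing $\B$ cannot exclude
both $x(g,z)$ and $x(g',z')$ when $g\ne g'$. So there is a $g$ such that
$R_g$ is missing and no foreign halfspace excludes any of the points
$x(g,z)$. By Proposition \ref{prop:test}\,a) all these points are in $\cS_t$.

For at least $(m-1-2\ell)^r\ge(95\mu)^r$ vectors $z$ no member of $I(g,z)$ is
missing. For such a $z$, making the inequalities in $I(g,z)$ tight defines a
face of $\cS_t$. This face contains the finite point $x(g,z)$, so it has a
finite vertex. The sets $I(g,z)$ are distinct, and by Proposition
\ref{prop:few}\,a) at most $2^p\le32^r$ of them are tight at the same finite
vertex. Thus $\cS_t$ has at least $\mu^r\ge\mu^{p/2-3k}$ vertices.
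\end{proof}

\begin{corollary}\label{cor:sharp}
For every $\delta>0$ there is a $c$ with the following property. For all
$p\ge c$ and $n\ge p^c$ there is a simple $p$-dimensional polytope with at
most $n$ facets and size at most $n^c$, such that every outer run to it
without auxiliary steps contains a polytope with at least $n^{(1/2-\delta)p}$
vertices.
\end{corollary}
\begin{proof}
Take an integer $k\ge\max(3,2/\delta)$ and $c=2k^3$. Then
$c\ge\max(14k,5k^2)$, $\mu\ge n^{1-2/k}$, and $p/2-3k\ge(1/2-1/k)p$.
\end{proof}

For $n=p^c$ the size of the polytope is polynomial in $p$, while the blow-up
is $2^{\Omega(p\log p)}$. By the Upper Bound Theorem the constant $1/2$
cannot be increased.

\subsection{Hard multiobjective problems}

\begin{theorem}\label{thm:molp}
There are two bounded MOLP problems with $p$ objectives, input length
$n^{O(k)}$ and solution size at most $n^{14k}$, with the following property.
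Every outer run for the first one, and every inner run for the second one,
either has more than $\mu$ auxiliary steps or contains a polytope of size at
least $\mu^{p/2-3k}$. On the product of the two problems both the outer and
the inner algorithm reach this size with every strong oracle and every order
of queries.
\end{theorem}
\begin{proof}
Both $\B$ and its polar have a simplex facet. In the corresponding cone take
as a basis of $\R^{p+1}$ a vertex outside this facet, followed by the $p$
vertices of the facet. In these coordinates the polytope is $\Q+\Rp^p$, where
$\Q$ is the convex hull of the finite vertices. Let these vertices be the
columns of $P$, and let $\mathcal A=\{x\ge0:\sum x_i=1\}$. This gives
$\Q_1^+$ from $\B$ and $\Q_2^+$ from its polar, and Theorem \ref{thm:order}
applies.

For the product problem $\Q^+=\Q_1^+\times\Q_2^+$. The outer algorithm starts
from a translate of the orthant, so with a strong oracle all its
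approximations are products. Omitting repetitions, their first factors form
an outer run to $\Q_1^+$. For the inner algorithm fix a finite vertex $y$ of
$\Q_1^+$. The non-empty intersections of the approximations with
$\{y\}\times\Q_2^+$ are faces of the approximations, and form an inner run to
$\Q_2^+$. Neither run has auxiliary steps.
\end{proof}

The first statement covers the usual weak oracles of \cite{csirmaz} as well.
If the scalar problems of the inner algorithm are solved by a method which
returns basic solutions, then every answer is a column of $P$, hence a vertex
of $\Q_2^+$. The weak oracle of the outer algorithm moves from the queried
vertex in a fixed positive direction $e^*$, and returns a supporting
halfspace at the point where it meets $\Q_1^+$. For a fixed initial simplex
only finitely many vertices occur in runs without auxiliary steps. Therefore,
if $e^*$ avoids finitely many hyperplanes, no ridge is ever met and every
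answer is a facet. Scaling the objectives makes the all-one vector such a
direction for the start at the utopia point.

\section{Arbitrary oracles}\label{sec:any}

In this section the number of auxiliary steps is not restricted.

\subsection{Two nested simplices}

Let $V$ be the hyperplane $\sum x_i=0$ in $\R^{p+1}$, and let
$v_1,\dots,v_{p+1}$ be the orthogonal projections of the unit vectors to $V$.
Their convex hull is a regular simplex $\Delta$. Its points have norm at most
$1$, and as $\ip x{v_i}=x_i$ for $x\in V$,
\begin{equation}\label{eq:selfdual}
   \Delta=\{x\in V:\ \ip xy\ge-1/(p+1)\mbox{ for all }y\in\Delta\}.
\end{equation}
Let $U$ be a uniformly distributed rotation of $V$, and put
$$
   \theta=\frac1{\sqrt p\,\log p},\qquad \Delta_U=\theta\,U\Delta .
$$
Fix $0<\delta<1/2$, and let $\gamma=\delta/3$, $\beta=p^{-1/2+\gamma}$, and
$k=\lfloor p/4\rfloor$. We assume that $p$ is large in terms of $\delta$.
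``With high probability'' means with probability tending to $1$ as
$p\to\infty$.

For a matrix $M$ with singular values $\sigma_1(M)\ge\sigma_2(M)\ge\cdots$
let $\|M\|_F=(\sum\sigma_i^2)^{1/2}$ and $\|M\|_\tr=\sum\sigma_i$. We use
the inequality $\|MM'\|_\tr\le\|M\|_F\|M'\|_F$ and three known facts.
\begin{itemize}
\item[(F1)] Concentration \cite[Theorem 5.17]{meckes}. If $\phi$ is
$\kappa$-Lipschitz on $SO(p)$ with respect to $\|\cdot\|_F$, then
$\Pr(|\phi(U)-\E\phi|\ge t)\le2\exp(-c_0pt^2/\kappa^2)$, where $c_0>0$ is an
absolute constant.
\item[(F2)] Mirsky's inequality \cite{mirsky}:
$\sum_i(\sigma_i(M)-\sigma_i(M'))^2\le\|M-M'\|_F^2$.
\item[(F3)] Maurey's lemma \cite{pisier}. A convex combination of vectors of
norm at most $1$ is within distance $s^{-1/2}$ of an average of $s$ of these
vectors, with repetitions allowed.
\end{itemize}
Apply (F1) to the $1$-Lipschitz functions $\ip{Uv_j}{v_i}$, which have mean
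zero, with $t=1/(2\theta(p+1))$. By (\ref{eq:selfdual}) and the union bound,
$2\Delta_U\subseteq\Delta$ with high probability.

For a polytope $K$ with $\Delta_U\subseteq K\subseteq\Delta$ define
$$
   K^*=\{y\in V:\ \ip x{Uy}\ge-\theta/(p+1)\mbox{ for all }x\in K\}.
$$
This is a similar copy of the polar of $K$. Its vertices correspond to the
facets of $K$, and their inequalities define $K$. By (\ref{eq:selfdual}) we
have $\Delta_U^*=\Delta$ and $\Delta^*=\theta U^T\Delta$. In particular both
$K$ and $K^*$ lie in $\Delta$.

\begin{definition}\rm
The \emph{width} $\omega(K)$ is the smallest $\omega$ such that all points of
$K^*$ are within distance $\omega$ of a single $k$-dimensional linear
subspace of $V$. A matrix with $k$ columns is \emph{spread} if every column
lies in $\Delta$ and has distance at least $\beta$ from the linear span of
the preceding columns.\qed
\end{definition}

We show that a small polytope of width $\beta$ forces a structure on $U$
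which a random rotation does not have. The first proof adapts the argument by
which Figiel, Lindenstrauss and Milman \cite{flm} showed that round polytopes
are large. The second one plays a net against a small probability, a method
going back to Gluskin \cite{gluskin}.

\begin{proposition}\label{prop:structure}
Suppose $\Delta_U\subseteq K\subseteq\Delta$, $\omega(K)=\beta$, and $K$ has
size at most $N=\exp(p^{1/2-\delta})$. Then there are spread matrices $X$ and
$Y$ such that every column of $Y^TU^TX$ has $\ell_1$-norm at most $\theta$.
\end{proposition}
\begin{proof}
As $\omega(K)\ge\beta$, the columns of a spread matrix $Y$ can be picked from
$K^*$ one after the other. As $\omega(K)\le\beta$, there is a $k$-dimensional
subspace $L$ such that $K^*$ is within distance $\beta$ of $L$.

Suppose fewer than $k$ columns of $X$ have been chosen. Let $W$ be the
subspace of $V$ orthogonal to these columns and to $UL$, and let $\Pi$ be the
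orthogonal projection to $W$. Then $\dim W\ge p/2$, and $\|\Pi Uy\|\le\beta$
for $y\in K^*$. Put $\lambda=2\sqrt{\log N}$. There is a $g\in W$ such that
$$
   \|g\|^2\ge p/4,\qquad |\ip g{Uy}|\le\lambda\beta,\qquad
   |\ip gx|\le\lambda\|\Pi x\|
$$
for all vertices $y$ of $K^*$ and $x$ of $K$. Indeed, a standard Gaussian
vector in $W$ fails the first condition with probability $o(1)$, and each of
the at most $N$ others with probability at most $2e^{-\lambda^2/2}=2/N^2$.

Let $\tau=\theta/((p+1)\lambda\beta)$. By the second condition both $\tau g$
and $-\tau g$ are in $K$. Write them as convex combinations of vertices, and
average the two combinations. We get a random vertex $x$ of $K$ with $\E x=0$
and $\E|\ip gx|\ge\tau\|g\|^2$. Hence
$$
   \E\|\Pi x\|\ge\frac{\tau\|g\|^2}\lambda\ge\frac\theta{5\lambda^2\beta}
   =\frac{p^\gamma}{20\log p}\,\beta\ge2\beta .
$$
For a column $y$ of $Y$ the variable $\ip x{Uy}$ has mean zero and is at
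least $-\theta/(p+1)$, so $\E|\ip x{Uy}|\le2\theta/(p+1)$. Thus
$a(x)=1+\|Y^TU^Tx\|_1/\theta$ has mean at most $2$, and some vertex $x$
satisfies $\|\Pi x\|\ge\beta a(x)$. Take $x/a(x)$ as the next column of $X$.
It lies in $\Delta$, its distance from the span of the previous columns is at
least $\|\Pi x\|/a(x)\ge\beta$, and $\|Y^TU^Tx\|_1/a(x)\le\theta$.
\end{proof}

\begin{proposition}\label{prop:random}
With high probability there are no spread matrices $X$ and $Y$ such that
every column of $Z=Y^TU^TX$ has $\ell_1$-norm at most $\theta$.
\end{proposition}
\begin{proof}
Suppose such matrices exist. Put
$$
   h=\lfloor\gamma k/4\rfloor,\qquad \sigma=p^{-1/2+\gamma/2},\qquad
   s=\lceil p^{1-\gamma/2}\rceil .
$$
Note that $h=\Omega(p)$. The singular values of $X$ are at most $\sqrt p$,
and their product is at least $\beta^k$. If $\sigma_{2h}(X)<\sigma$, the
product would be at most
$\sigma^k(\sqrt p/\sigma)^{2h}<\sigma^kp^{\gamma k/2}=\beta^k$. Hence
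$\sigma_{2h}(X)\ge\sigma$, and the same holds for $Y$.

The columns of $X$ and $Y$ are convex combinations of the $v_i$. Those of
$Z/\theta$ are convex combinations of the $2k$ signed unit vectors of $\R^k$.
Applying (F3) to every column gives matrices $X_0,Y_0,Z_0$ with
$$
   \|X-X_0\|_F\le p^{\gamma/4},\qquad \|Y-Y_0\|_F\le p^{\gamma/4},\qquad
   \|Z-Z_0\|_F\le\theta p^{\gamma/4}.
$$
The triple $(X_0,Y_0,Z_0)$ belongs to a set which does not depend on $U$ and
has at most $(p+1)^{3ks}=\exp(o(p^2))$ elements.

We have $\sigma_h(X_0)\ge\sigma/2$. Otherwise the indices from $h$ to $2h$
would contribute at least $h\sigma^2/4=\Omega(p^\gamma)$ to the left side of
(F2), while its right side is at most $p^{\gamma/2}$. The singular value
decomposition now gives a $k\times h$ matrix $R$, depending only on $X_0$,
such that $X_0R$ has orthonormal columns and $\sigma_1(R)\le2/\sigma$. Choose
$R'$ for $Y_0$ in the same way. The matrices $X_0R$ and $Y_0R'$ have
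$\|\cdot\|_F$-norm $\sqrt h$, and differ from $XR$ and $YR'$ by at most
$2p^{\gamma/4}/\sigma=o(\sqrt p)$ in this norm. Therefore
$$
   M(U):=(Y_0R')^TU^T(X_0R)
$$
differs from $(YR')^TU^T(XR)=R'^TZR$ by $o(p)$ in the norm $\|\cdot\|_\tr$.
Also
$$
   \|R'^T(Z-Z_0)R\|_\tr\le\sqrt h\,(2/\sigma)^2\,\theta p^{\gamma/4}
   \le4p^{1-3\gamma/4}.
$$
Together these show that for large $p$
\begin{equation}\label{eq:close}
   \phi(U):=\|M(U)-R'^TZ_0R\|_\tr\le h^2/(2p).
\end{equation}

Now fix a triple for which $R$ and $R'$ are defined, and let $U$ be random.
The matrix $M=M(U)$ is distributed as an $h\times h$ corner of a uniform
element of $SO(p)$. As $h<p$, the matrix $-M$ has the same distribution, and
the triangle inequality gives $\E\phi\ge\E\|M\|_\tr$. The singular values of
$M$ are at most $1$, so $\E\|M\|_\tr\ge\E\|M\|_F^2=h^2/p$. The function
$\phi$ is $\sqrt h$-Lipschitz. By (F1) the probability of (\ref{eq:close}) is
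at most $2\exp(-c_0h^3/(4p))=\exp(-\Omega(p^2))$. The union bound over the
$\exp(o(p^2))$ triples completes the proof.
\end{proof}

\begin{theorem}\label{thm:path}
With high probability $2\Delta_U\subseteq\Delta$, and the following holds.
Let $K_t$, $0\le t\le1$, be a family of polytopes, continuous in the
Hausdorff metric, such that $\Delta_U\subseteq K_t\subseteq\Delta$,
$K_0=\Delta$, and $K_1\subseteq2\Delta_U$. Then some $K_t$ has size greater
than $\exp(p^{1/2-\delta})$.
\end{theorem}
\begin{proof}
The polytope $K_t^*$, and with it $\omega(K_t)$, depends continuously on $t$.
As $K_0^*=\theta U^T\Delta$, we have $\omega(K_0)\le\theta<\beta$. For every
$k$-dimensional subspace $L$ of $V$ the squared distances of the $p+1$
vectors $v_i$ from $L$ add up to $p-k$, so one of the distances is at least
$1/2$. As $K_1^*\supseteq\Delta/2$, we get $\omega(K_1)\ge1/4>\beta$. Hence
$\omega(K_t)=\beta$ for some $t$, and Propositions \ref{prop:structure} and
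\ref{prop:random} give the claim.
\end{proof}

\subsection{Consequences for the algorithms}

\begin{theorem}\label{thm:anyoracle}
Let $0<\delta<1/2$ and let $p$ be large enough.

{\rm a)} There are $p$-dimensional simplices $\Delta'\subset\Delta$, whose
vertices have rational coordinates of $O(\log p)$ bits, with the following
property. Every sequence of polytopes between $\Delta'$ and $\Delta$ which
leads from one of them to the other, each step being a cut or the insertion
of a point, contains a polytope of size at least $\exp(p^{1/2-\delta})$.

{\rm b)} There is an unbounded MOLP problem with $p+1$ variables and $p+1$
objectives, whose $\Q^+$ is a simplicial cone, such that every inner run
starting from a simplex $v+\Rp^{p+1}$ contains a polytope of size at least
$\exp(p^{1/2-\delta})$.
\end{theorem}
\begin{proof}
a) Take a $U$ for which Theorem \ref{thm:path} holds with $\delta/2$ in place
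of $\delta$. The inradius of $\Delta_U$ is at least $\theta/(p+1)$. Rounding
the vertices of $\frac32\Delta_U$ within $V$ by less than half of this gives
a simplex $\Delta'$ with $\Delta_U\subseteq\Delta'\subseteq2\Delta_U$.

Make each cut continuous by translating its hyperplane gradually into
position. Suppose the polytope being cut has size $N$. The polytopes met on
the way have at most one additional facet, and at most one new vertex on each
old edge, so their size is at most $N^2$. The insertion of a point is the
polar operation, and is made continuous by moving the point out from the
origin. By Theorem \ref{thm:path} some member of the sequence has size $N$
with $N^2>\exp(p^{1/2-\delta/2})$.

b) Choose coordinates in $\R^{p+1}$ in which the cone over $\Delta'$ is the
non-negative orthant. Let the columns of $P$ generate the cone over $\Delta$,
and let $\mathcal A=\Rp^{p+1}$. Then $\Q^+$ is this cone. The ideal facets of
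the approximations, with repetitions omitted, form an inner run from
$\Delta'$ to $\Delta$, and a) applies.
\end{proof}

In particular, on the input $(\Delta,\Delta')$ both skeletal algorithms of
\cite{csirmaz} need exponential time and memory with every oracle, although
the result has size $2p+2$.

\subsection{Bounded problems}

The last bound is smaller, but it applies to bounded problems with the usual
initial simplices. It examines the last step of a run, as Bremner
\cite{bremner} does; Takata's bound for hypergraph transversals \cite{takata}
is of a similar kind. To handle auxiliary steps we use the argument on many
faces of the orthant separately, and add up the contributions.

Let $k,n\ge2$ be arbitrary integers, and index the $p=2kn$ objectives by
$(i,a,j)\in[k]\times\{0,1\}\times[n]$. Let $\Q_1$ be the convex hull of the
$kn^2$ sums $e_{i,0,j}+e_{i,1,j'}$ of unit vectors. For $s\in\{0,1\}^k$ let
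$c_s=\sum_{i,j}e_{i,s_i,j}$, and let $\Q_2$ be the convex hull of these $2^k$
vectors. As in Theorem \ref{thm:molp}, each defines a bounded MOLP problem.
The utopia point of both is the origin.

The \emph{blocker} of a set $\cS\subseteq\Rp^p$ is the set of all $h\ge0$
with $\ip hy\ge1$ for every $y\in\cS$. Suppose $\cS$ is a polytope with
recession cone $\Rp^p$ which does not contain the origin. Then $\cS$ is the
blocker of its blocker, and the finite vertices $h$ of the blocker are
exactly the vectors for which $\ip hy\ge1$ is a facet of $\cS$
\cite{fulkerson}.

The polytope $\Q_1^+$ is the blocker of $\Q_2^+$. Indeed, put
$Y_{i,a}=\sum_jy_{i,a,j}$ and $m_i=\min(Y_{i,0},Y_{i,1})$. The inequalities
$\ip{c_s}y\ge1$ say that $\sum_im_i\ge1$, and this holds on $\Q_1^+$.
Conversely, if $y\ge0$ satisfies them, give $e_{i,0,j}+e_{i,1,j'}$ the weight
$m_iy_{i,0,j}y_{i,1,j'}/(Y_{i,0}Y_{i,1})$ whenever $m_i>0$. The weights add
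up to at least $1$, and the weighted sum is at most $y$, so $y\in\Q_1^+$. It
follows that both solutions have size at most $N=kn^2+2^k+2p+1$.

\begin{theorem}\label{thm:bounded}
In every outer run from $\Rp^p$ to $\Q_1^+$ at least $n^k$ different vertices
occur. In every inner run from a simplex $v+\Rp^p$ to $\Q_2^+$ at least $n^k$
different facets occur. For $n=\lceil2^{k/2}\rceil$ this number is
$N^{(1/2-o(1))\log_2N}$.
\end{theorem}
\begin{proof}
Consider an outer run. Each cut $\ip hy\ge b$ is valid for $\Q_1^+$, so
$h\ge0$. Say that the cut \emph{kills} a set $J$ of coordinates if $b>0$ and
$h$ vanishes on $J$. Then $\cS_t$ has a finite point with support inside $J$
if and only if none of the first $t$ cuts kills $J$. (For the ``if'' part
take a large multiple of the indicator vector of $J$.)

Fix a function $z:[k]\times\{0,1\}\to[n]$, and for $s\in\{0,1\}^k$ let
$J_s=\{(i,s_i,z(i,s_i)):i\in[k]\}$. No finite point of $\Q_1^+$ has support
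inside $J_s$, so each $J_s$ is killed eventually. No cut kills two of these
sets, since their union contains the support of a vertex of $\Q_1$. So there
is a time $t$ when exactly one set $J_s$ has not been killed. The face of
$\cS_t$ on which all coordinates outside $J_s$ vanish has a finite vertex.
Every proper subset of $J_s$ lies in some other $J_{s'}$, hence the support
of this vertex is exactly $J_s$. There are $n^{2k}$ functions $z$, and a
given support arises from at most $n^k$ of them. This gives $n^k$ different
vertices.

For an inner run, the orthant followed by the blockers of the approximations
is an outer run to $\Q_1^+$. The vertices found above are different facets of
the inner approximations. Finally, for $n=\lceil2^{k/2}\rceil$ we have
$\log_2N=k+O(\log k)$ and $n^k\ge2^{k^2/2}$.
\end{proof}

\section{Remarks}\label{sec:remarks}

\subsection{Placing triangulations and pivoting}

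The polar of the polytope $\B$ of Section \ref{sec:strong} is simplicial. An
ordering of its vertices, the first $p+1$ being affinely independent as in
\cite{joswig}, defines an inner run without auxiliary steps. The placing
triangulation contains a triangulation of every member of this run. Thus
every placing triangulation has at least $\mu^{p/2-3k}/(p+1)$ simplices,
while the polytope has size at most $n^{14k}$. This answers Joswig's
question.

Since $\B$ is simple, reverse search \cite{avis-fukuda} lists its vertices in
time polynomial in its size. So pivoting can be exponentially faster than the
double description method with its best insertion order.

\subsection{Auxiliary cuts can pay off}

The restriction on auxiliary steps cannot be dropped from Theorem
\ref{thm:order}. In each main inequality replace $\psi_{i,j}(w)+\eta^\nu$ by
$2\eps pm^2$, which bounds it from above on (\ref{eq:fiber}). This gives
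fewer than $n$ redundant inequalities not involving $w$. Choose $D$ to bound
the minors of the enlarged system as well.

Start from the simplicial cone defined by $w\ge0$ and $6k-1$ independent
inequalities of (\ref{eq:base}). Insert the rest of (\ref{eq:fiber}) and
(\ref{eq:base}), and then the redundant inequalities. These approximations
are products of a simplex and a $(6k-1)$-dimensional polytope with at most
$n$ inequalities. Next insert the main inequalities, and finally $H_0$. While
the main inequalities are inserted, the limit system has the same solutions
as in Proposition \ref{prop:few}, and the count of bases given there applies
with $2n$ in place of $n$. All approximations have size $n^{O(k)}$. Thus an
oracle which minimizes the number of cuts can be exponentially slower than
one which makes at most $n$ additional cuts.

\subsection{What is not proved}

Theorem \ref{thm:order} allows every initial simplex but limits the auxiliary
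steps. Theorems \ref{thm:anyoracle} and \ref{thm:bounded} allow every oracle
but prescribe the start. We have no superpolynomial bound when both are free.
We also do not know whether Theorem \ref{thm:bounded} can be improved to an
exponential bound, or whether every bounded MOLP problem has a run of
quasi-polynomial total size from the usual start. All bounds concern
algorithms which store both descriptions of their approximations; they are
not lower bounds for the MOLP problem itself.

\end{document}
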